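\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\rM}{\mathrm M}
\newcommand{\rB}{\mathrm B}
\newcommand{\sH}{\mathsf H}
\newcommand{\PLS}{\mathsf{PLS}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\score}{\mathrm{sc}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Local Minimization in Concave Quadratic Programming]{The Complexity of Local Minimization in Concave Quadratic Programming and Gromov--Wasserstein Alignment}
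\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Solvers for concave quadratic programs (QPs), including those used for Gromov--Wasserstein (GW) alignment, settle for local solutions because global minimization is NP-hard. We prove that finding a local minimizer is $\PLS$-complete, that is, as hard as any polynomial local search problem. This holds on the unit cube, and for the quadratic Euclidean GW problem between a point cloud of unrestricted dimension and a two-point space. In the latter problem the independent coupling lies within total variation distance $1/2$ of every coupling, yet coming within $1/2-\gamma$ of some local minimizer is $\PLS$-hard for each fixed $\gamma>0$. The same is true under an exponentially small entropic penalty. The main step is a reduction in which every variable may ignore gains below an inverse-polynomial fraction of its own interactions. We also find a local minimizer in time $n^{O(\sqrt n)}$, up to a polynomial in the input length, on the $n$-dimensional cube with or without a cardinality constraint. Under the exponential time hypothesis, this separates local from global minimization on the cube.
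\end{abstract}

\maketitle

\section{Introduction}

Minimizing a concave quadratic function over a polytope is a basic model of nonconvex optimization. It contains the maximum cut problem, the concave form of quadratic assignment that underlies softassign \cite{RYM99}, and the quadratic Gromov--Wasserstein (GW) problem between Euclidean point clouds \cite{Mem11,ZGMS24}. We write such a quadratic program (QP) as
\begin{equation}\label{eq:QP}\tag{QP}
\min_{x\in\cK}f(x),\qquad f(x)\coloneqq-\tfrac12x^\intercal\rM x+c^\intercal x,
\end{equation}
where $\rM$ is positive semidefinite and $\cK\subset\mathbb R^n$ is a nonempty polytope given by linear constraints.

Global minimization is NP-hard \cite{PV91}. Practical methods therefore look for local solutions by solving a sequence of linear programs (LPs), often with an entropic penalty of strength $\varepsilon$ \cite{PCS16,RGK24}. Karumanchi, Rioux, and Goldfeld \cite{KRG25} proved that global solutions of the penalized problem approach those of \eqref{eq:QP} exponentially fast as $\varepsilon\downarrow0$. Working with a variational form of the problem, they also showed how to turn an approximate entropic critical point into a candidate local minimizer and how to test that candidate. The test can reject, however, and their analysis does not bound the work needed to find a candidate that passes. This raises the question of whether any method can efficiently find a local minimizer.

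\subsection{Contributions}

We answer this question in terms of the class $\PLS$ of polynomial local search problems \cite{JPY88}.

\begin{theorem}[Hardness of local minimization; informal]\label{thm:informal}
Finding a local minimizer is $\PLS$-complete for
\begin{enumerate}
\item concave QPs on the unit cube;
\item the quadratic Euclidean GW problem between the uniform measure on $N$ points, in unrestricted dimension, and the uniform measure on either two or $N$ points of the real line.
\end{enumerate}
In case (2), for each fixed $\gamma\in(0,1/2)$, it is $\PLS$-hard to find a coupling within total variation distance $1/2-\gamma$ of some local minimizer.
\end{theorem}

The precise statements are Theorems \ref{thm:QP} and \ref{thm:GW}. For two-point targets the constant $1/2$ is optimal, and the hardness extends to the entropic problem with exponentially small $\varepsilon$. Finding a stationary vertex, where the conditional gradient method stops, is hard as well.

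The familiar reductions to discrete local search do not apply here. On the cube, a vertex is stationary when flipping any coordinate $i$ lowers $f$ by at most $\rM_{ii}/2$. Concavity forces $\rM_{ii}\rM_{jj}\ge\rM_{ij}^2$, so these tolerances are of the order of the interactions. The reductions of \cite{Kre90,SY91}, in contrast, need strongly coupled variables to respond to exponentially weak signals. We remove this need by means of a chain of registers with geometrically decreasing weights. The heavy registers run a binary search on the objective value. A better solution found at the light end of the chain is verified again at each register, and each successful verification pays for passing it to the next heavier one.

The same tolerances can be used algorithmically. Theorem \ref{thm:alg} finds a local minimizer in time $n^{O(\sqrt n)}$, up to a polynomial in the input length, on the cube and on its intersection with a cardinality constraint. This covers the two-point GW problem above.

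\subsection{Literature review}

Pardalos and Vavasis \cite{PV92} asked for the complexity of finding a local minimizer of a QP over a polytope. Ahmadi and Zhang \cite{AZ22} proved NP-hardness for indefinite objectives, and asked for classes in which local minimizers are easier to find than global ones. The separable concave knapsack problem is such a class \cite{MV90}; see also \cite{Land26} for a recent tractable case. Fearnley, Goldberg, Hollender, and Savani \cite{FGHS24} proved that finding a stationary point of a general QP on the cube is $\mathsf{CLS}$-complete. Second-order stationarity for general smooth objectives is studied in \cite{KPP26}. The hardness results of \cite{AZ22,FGHS24} do not cover concave objectives. To our knowledge, Theorem \ref{thm:informal} is the first such result for concave QPs on the cube and for the Euclidean GW problem.

For GW problems, the known hardness results concern global minimization; see \cite{Soh26} and its references. An approximation scheme in fixed dimension is given in \cite{SWWD26}. Methods that converge to stationary points are analyzed in \cite{RGK24,HFV26,LY26,MRP26}. Our results are consistent with these guarantees, because a nearly stationary coupling can be far from every local minimizer.

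Local search with a tolerance relative to the total objective takes polynomial time \cite{OPS04}. Tolerances relative to individual payoffs lead to approximate equilibria. These are $\PLS$-hard in general congestion games \cite{SV08}, and tractable for large enough constant factors in cut games and linear congestion games \cite{BCK10,CFGS11}. Our algorithm shares with the last two works the idea of processing variables by scale.

Several devices in our reduction are borrowed. Evaluating circuits with decreasing weights, and switching between two copies of a solution, go back to \cite{Kre90,SY91}. Replacing a product by one auxiliary variable is standard \cite{FD05}, as is the use of codes to make witnesses hard to approximate \cite{KS99}. The new ingredient is the chain of verifying registers, which keeps all weights that matter to a variable within a polynomial factor of each other.

\section{Notation and Preliminaries}

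\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the entrywise $1$-norm, and $e_i$ for the coordinate vectors. The entropy of a nonnegative array is $\sH(x)=-\sum_ix_i\log x_i$. The total variation distance is $\mathrm{TV}(\pi,\pi')=\frac12\|\pi-\pi'\|_1$.

Inputs are rational and written in binary, unless stated otherwise. A rational positive semidefinite $\rM$ can be factored in polynomial time as $\rB^\intercal\rB$ with $\rB$ rational. To do so, take an $\mathrm{LDL}^\intercal$ factorization, write each pivot as $p/q=pq/q^2$, and split $pq$ into squares along its binary expansion.

\subsection{Local Solutions of Concave Programs}

A point $x\in\cK$ is a \emph{local minimizer} if $f(x)\le f(y)$ for all $y\in\cK$ near $x$. It is \emph{stationary} if $\ip{\nabla f(x)}{y-x}\ge0$ for all $y\in\cK$. The following elementary facts are proved in Appendix \ref{app:local}. The second is a deterministic counterpart of the test in \cite[Section 4]{KRG25}.

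\begin{lemma}\label{lem:local}
Consider \eqref{eq:QP}.
\begin{enumerate}
\item A local minimizer $x$ is stationary, and $\rB y=\rB x$ for all $y$ in the smallest face of $\cK$ containing $x$.
\item Given a vertex, one can in polynomial time either confirm that it is a local minimizer or find a vertex with a smaller objective value.
\end{enumerate}
\end{lemma}

\subsection{Polynomial Local Search and Codes}\label{sec:pls}

A search problem reduces to another if its instances can be translated, and any solution translated back, in polynomial time. The following problem is $\PLS$-complete \cite{JPY88}; see \cite{FGHS22} for this formulation.

\smallskip
\noindent\textsc{LocalOpt}. Given Boolean circuits $S:\{0,1\}^m\to\{0,1\}^m$ and $V:\{0,1\}^m\to\{0,\dots,2^m-1\}$, find $\xi$ with $V(S(\xi))\le V(\xi)$.
\smallskip

We say that a problem is in $\PLS$ if it reduces to \textsc{LocalOpt}, and $\PLS$-hard if \textsc{LocalOpt} reduces to it.

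We also use list-decodable codes \cite{GS00,STV01}. For each fixed $\gamma>0$ there is a polynomial-time computable binary code $\Enc$ on $\{0,1\}^m$, of length polynomial in $m$, with the following property. Given any word, one can list in polynomial time all $\xi$ such that $\Enc(\xi)$ agrees with that word in at least a $1/2+\gamma/4$ fraction of the positions. From now on we fix a rational $\gamma\in(0,1/2)$ and such a code.

\section{Hardness for Concave Quadratic Programs}\label{sec:QP}

\begin{theorem}[Concave QPs]\label{thm:QP}
Finding a vertex that is a local minimizer of \eqref{eq:QP} is in $\PLS$. For $\cK=[0,1]^n$, the following problems are $\PLS$-hard:
\begin{enumerate}
\item finding a stationary vertex, or a local minimizer, even if $\rM$ is positive definite;
\item finding $\hat x\in\cK$ such that $\|\hat x-x\|_1\le(1/2-\gamma)n$ for some local minimizer $x$.
\end{enumerate}
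\end{theorem}

The center of the cube is within $1$-norm distance $n/2$ of every feasible point, so the constant in (2) is optimal.

The certification procedure of \cite{KRG25} tests local minimality for the variational objective
\[
g_0(u)=\tfrac12\|u\|^2+\min_{x\in\cK}(c-\rB^\intercal u)^\intercal x.
\]
Let $\bar u$ be a local minimizer of $g_0$, and let $v$ be an optimal vertex of the inner LP at $\bar u$. The quadratic $\frac12\|u\|^2+(c-\rB^\intercal u)^\intercal v$ majorizes $g_0$ and agrees with it at $\bar u$, so it also has a local minimum there. Hence $\bar u=\rB v$, and $v$ is stationary. This gives the following consequence.

\begin{corollary}[Variational form]
Finding a local minimizer of $g_0$ is $\PLS$-hard, even for $\cK=[0,1]^n$.
\end{corollary}

\begin{remark}[Many scales are necessary]\label{rem:scales}
On the cube, $f(x\pm e_i)-f(x)=\pm\partial_if(x)-\rM_{ii}/2$. Suppose that all $\rM_{ii}>0$. Start at a vertex minimizing $c^\intercal x$, and flip coordinate $i$ whenever this lowers $f$ by at least $\rM_{ii}/2$. The initial optimality gap is at most $n^2\max_i\rM_{ii}/2$, so a local minimizer is reached within $n^2\max_i\rM_{ii}/\min_i\rM_{ii}$ flips. Hard instances must therefore span a superpolynomial range of scales.
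\end{remark}

We keep track of these scales with a formal small parameter $\omega$. Call a polynomial in $\mathbb Z[\omega]$ \emph{positive} if its lowest-order nonzero coefficient is positive.

A \emph{graded system} consists of Boolean variables, a nonnegative integer \emph{level} $\lambda(v)$ for each variable $v$, and a list of terms $\omega^eF$. Each $F$ is an integer-valued function of at most four variables, and the integer $e$ is at least the level of each of them. Levels, exponents, and function values are written in unary. The \emph{energy} of the system is the sum of its terms.

Given a \emph{horizon} $h$, a term is \emph{visible} to $v$ if it involves $v$ and $e\le\lambda(v)+h$. The \emph{visible gain} of $v$ is the change in the sum of these terms when $v$ is flipped. An assignment is \emph{$h$-stable} if no variable has a positive visible gain. The core of the reduction is that a constant horizon suffices for hardness.

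\begin{proposition}[Bounded horizon]\label{prop:chain}
From an instance of \textsc{LocalOpt} one can construct, in polynomial time, a graded system with a list of output variables such that the following holds. In every $2$-stable assignment, the output variables spell $\Enc(\xi^\star)$ for a solution $\xi^\star$.
\end{proposition}

A graded system is \emph{bipartite} if its variables split into left variables $x_i$ and right variables $t_j$, and every term is $\pm\omega^ex_i$, $\pm\omega^et_j$, or $\pm\omega^ex_it_j$.

\begin{proposition}[Bipartite form]\label{prop:bip}
From a graded system one can construct, in polynomial time, a bipartite graded system on a larger set of variables whose $11$-stable assignments restrict to $2$-stable assignments of the original system.
\end{proposition}

We then give $\omega$ an inverse-polynomial value and split each left variable into many small coordinates. This makes the energy convex while keeping the tolerances small. The number of coordinates is polynomial because the horizon is constant.

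\begin{proposition}[Convexification]\label{prop:convex}
From an instance of \textsc{LocalOpt} one can construct, in polynomial time, a strictly convex quadratic $\Phi$ on $[0,1]^n$ and a list $J$ of coordinates such that the following holds. At every stationary vertex of $-\Phi$, the coordinates in $J$ spell $\Enc(\xi^\star)$ for a solution $\xi^\star$, and $\partial_j\Phi\ne0$ for all $j\in J$.
\end{proposition}

The last step puts the problem in geometric form. For vectors $a_1,\dots,a_N$ and $\alpha\in[-1,1]^N$, set $u(\alpha)=\sum_p\alpha_pa_p$. We call $\alpha$
\begin{itemize}
\item \emph{aligned} if $|\alpha_p|=1$ and $\alpha_p\ip{a_p}{u(\alpha)}\ge0$ for every $p$ with $a_p\neq0$;
\item \emph{separated} if $\alpha\in\{\pm1\}^N$, $\sum_p\alpha_p=0$, and $\ip{a_p-a_q}{u(\alpha)}\ge0$ whenever $\alpha_p=1$ and $\alpha_q=-1$.
\end{itemize}

\begin{proposition}[Geometric form]\label{prop:vectors}
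From an instance of \textsc{LocalOpt} one can construct, in polynomial time, integer vectors $a_1,\dots,a_N$, with $N$ even, such that
\begin{enumerate}
\item every separated $\alpha$ is aligned;
\item a solution of the instance can be computed in polynomial time from any rational $\hat\alpha\in[-1,1]^N$ with $\|\hat\alpha-\alpha\|_1\le(1-\gamma)N$ for some aligned $\alpha$.
\end{enumerate}
\end{proposition}

These propositions and Theorem \ref{thm:QP} are proved in Section \ref{proof:QP}.

\section{A Subexponential Algorithm}\label{sec:alg}

The hard instances have many variables at each of many scales. The next result exploits the fact that $n$ variables cannot heavily populate more than $\sqrt n$ scales.

\begin{theorem}[Subexponential time]\label{thm:alg}
Let $\cK$ be $[0,1]^n$, or $\{x\in[0,1]^n:\sum_ix_i=\kappa\}$ for an integer $0\le\kappa\le n$. A local minimizer of \eqref{eq:QP} can be found deterministically in time $n^{O(\sqrt n)}$ times a polynomial in the input length.
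\end{theorem}

Taking $\rM$ to be a graph Laplacian and $c=0$ shows that global minimization on the cube contains maximum cut. It therefore has no $2^{o(n)}$-time algorithm under the exponential time hypothesis \cite{IPZ01}.

We describe the algorithm for the second polytope, whose vertices are the $0/1$ vectors with $\kappa$ ones. Set $d_{ij}=\|\rB(e_i-e_j)\|$ and $R_t=R_0(8n^4)^{-t}$, where $R_0>0$ is a rational upper bound on all $d_{ij}$. Choose $T\ge1$, polynomial in the input length, such that $R_T$ is smaller than every positive $d_{ij}$. Let $\cP_t$ be the partition of $[n]$ into the connected components, or \emph{clusters}, of the graph $\{(i,j):d_{ij}\le R_t\}$. These partitions become finer as $t$ grows. Call $t$ \emph{thin} if $|\cP_{t+1}|-|\cP_t|\le\sqrt n$. Fewer than $\sqrt n$ indices fail to be thin, and $T$ is thin.

The \emph{$t$-profile} of a vertex lists its number of ones in each cluster of $\cP_t$. Given the current vertex $x$, the \emph{greedy vertex} of a profile minimizes $\ip{\nabla f(x)}{y}$ among the vertices $y$ with that profile. It is found by sorting within clusters. Given $s<t$, a $(t+1)$-profile is \emph{$(s,t)$-adjacent} to $x$ if the $t$-profile it induces arises from that of $x$ by moving one unit between two clusters of $\cP_t$ that lie in a common cluster of $\cP_s$.

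\begin{algorithm}[ht]
\caption{Local minimization by scales}\label{alg:main}
\begin{algorithmic}[1]
\State $x\gets$ any vertex, $s\gets0$
\For{each thin $t\in[T]$, in increasing order}
\State $x\gets$ the greedy vertex of the $s$-profile of $x$
\While{the greedy vertex $y$ of some profile $(s,t)$-adjacent to $x$ has $f(y)\le f(x)-R_t^2/4$}
\State $x\gets y$
\EndWhile
\State $s\gets t$
\EndFor
\State \Return the greedy vertex of the $T$-profile of $x$
\end{algorithmic}
\end{algorithm}

At a thin index the algorithm can afford to try every rearrangement at the next finer scale. This prevents later phases from making a coarse exchange profitable.

\section{Local Minimizers in Gromov--Wasserstein Alignment}\label{sec:GW}

Let $\mu_0$ and $\mu_1$ be probability measures on Euclidean points $x_1,\dots,x_N$ and $y_1,\dots,y_{N_1}$. The quadratic GW problem minimizes
\[
G(\pi)=\sum_{p,q,j,l}\big(\|x_p-x_q\|^2-\|y_j-y_l\|^2\big)^2\pi_{pj}\pi_{ql}
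\]
over the polytope $\Pi(\mu_0,\mu_1)$ of couplings. Its entropic version minimizes $G-\varepsilon\sH$. After centering both measures, which does not change $G$, one has on this polytope \cite{ZGMS24}
\begin{equation}\label{eq:GWconcave}
G(\pi)=\mathrm{const}-4\sum_{p,j}\|x_p\|^2\|y_j\|^2\pi_{pj}-8\Big\|\sum_{p,j}\pi_{pj}x_py_j^\intercal\Big\|_{\mathrm F}^2.
\end{equation}
The GW problem is thus an instance of \eqref{eq:QP}, and finding a local minimizer is in $\PLS$.

\begin{theorem}[GW alignment]\label{thm:GW}
Let $\mu_0$ be uniform on $N$ distinct points of $\mathbb Q^d$, where $N$ is even and $d$ is part of the input. Consider either of two settings: $\mu_1$ is uniform on $\{-1,1\}$, or $\mu_1$ is uniform on $N$ distinct points of $\mathbb Q$. In each setting,
\begin{enumerate}
\item finding a local minimizer of $G$, or a stationary vertex, is $\PLS$-complete;
\item finding a coupling $\hat\pi$ with $\mathrm{TV}(\hat\pi,\pi)\le1/2-\gamma$ for some local minimizer $\pi$ of $G$ is $\PLS$-hard.
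\end{enumerate}
In the two-point setting, (2) also holds with $G-\varepsilon\sH$ in place of $G$ when $\varepsilon>0$ is part of the input. More precisely, the reduction produces a rational $\varepsilon_0>0$ of polynomial bit length and is valid for all $0<\varepsilon\le\varepsilon_0$.
\end{theorem}

In the two-point setting, couplings have the form $\pi_{p,\pm}=(1\pm\alpha_p)/(2N)$ with $\alpha\in[-1,1]^N$ and $\sum_p\alpha_p=0$. Formula \eqref{eq:GWconcave} then reads
\begin{equation}\label{eq:twopoint}
G(\pi)=\mathrm{const}-\frac8{N^2}\Big\|\sum_p\alpha_px_p\Big\|^2.
\end{equation}
Since $\mathrm{TV}(\pi,\mu_0\otimes\mu_1)=\|\alpha\|_1/(2N)\le1/2$, the constant in (2) is optimal there. The substitution $\alpha=2x-1$ also gives the following consequence of Theorem \ref{thm:alg}.

\begin{corollary}
In the two-point setting of Theorem \ref{thm:GW}, a local minimizer of $G$ can be found in time $N^{O(\sqrt N)}$ times a polynomial in the input length.
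\end{corollary}

\section{Proofs of Main Results}

\subsection{Proofs for Section \ref{sec:QP}}\label{proof:QP}

\subsubsection{Proof of Proposition \ref{prop:chain}}

For $\theta\in\{0,1\}^m$ and $j\in[m]$, let $\tau_j(\theta)$ be the integer with the $m$ binary digits $\theta_1\cdots\theta_{j-1}10\cdots0$. It is the $j$-th query of a binary search whose earlier answers were $\theta_1,\dots,\theta_{j-1}$. All circuits below have fan-in at most two, and their outputs are gates.

\smallskip
\emph{Records.} Let $\Gamma$ be a circuit with input $(\xi,\theta)$ and outputs $o_j=\one\{V(\xi)\ge\tau_j(\theta)\}$, $j\in[m]$. A \emph{record} $X$ assigns a bit to each input and each gate of $\Gamma$. Write $\xi(X)$, $\theta(X)$, and $o(X)$ for the corresponding parts. Let $\mathrm{err}(X)$ count the gates whose bit is inconsistent with the bits of their inputs. For a reference string $\theta$ and $j\in[m+1]$, define
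\[
\score_j(X)=\sum_{i\le\min\{j,m\}}o_i(X)-(m+1)\Big(\mathrm{err}(X)+\sum_{i<j}\one\{\theta_i(X)\ne\theta_i\}\Big).
\]
Call $X$ \emph{$j$-valid} if the expression in large parentheses vanishes. This is equivalent to $\score_j(X)\ge0$, and it implies $j'$-validity for all $j'\le j$. If $X$ is $j$-valid, then $\score_j(X)$ counts the indices $i\le\min\{j,m\}$ with $V(\xi(X))\ge\tau_i(\theta)$.

\smallskip
\emph{Registers.} There are $L=(m+1)K$ registers, where $K$ is chosen below. Register $l$ consists of two records $X_l^0,X_l^1$ and a switch bit $q_l$, all of level $l$. Its \emph{active} record is $X_l=X_l^{q_l}$, and its \emph{idle} record is $Y_l=X_l^{1-q_l}$. It belongs to stage $j(l)=\lceil l/K\rceil$. The first register of stage $j$ is $l_j=(j-1)K+1$, and we put $\xi_j=\xi(X_{l_j})$.

\smallskip
\emph{Circuits.} For $j\in[m]$, a circuit $D_j$ reads register $l_j$ and $\theta_1,\dots,\theta_{j-1}$, and computes $\one\{V(\xi_j)\ge\tau_j(\theta)\}$. Its output gate is, by definition, the reference bit $\theta_j$.

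A last circuit $D_{m+1}$ reads $\theta$ and registers $l_1,\dots,l_m$. It selects $\xi^\star\in\{\xi_1,\dots,\xi_m\}$ with the largest value of $V$. It outputs $\Enc(\xi^\star)$, together with the correct record of $\Gamma$ on the input $(S(\xi^\star),\theta)$. The first group of gates forms the output variables, and the second is denoted by $X_{L+1}$.

The sizes of these circuits do not depend on $K$, so we may choose a polynomial $K$ such that each has at most $K-3$ gates. Every gate is a variable. The $r$-th gate of $D_j$ in topological order receives level $l_j+2+r$, which lies in $[l_j+3,jK]$.

\smallskip
\emph{Energy.} With $d_{\mathrm H}$ denoting Hamming distance, set
\[
E=\sum_{l=1}^L\omega^l\,\score_{j(l)}(X_l)-\sum_{l=1}^L\omega^{l+2}d_{\mathrm H}(Y_l,X_{l+1})+\sum_{g}\omega^{\lambda(g)}\one\{g\text{ is consistent with its inputs}\},
\]
where $g$ runs over the gates of $D_1,\dots,D_{m+1}$. Expand the first two sums over the values of the switches, as in $\score_j(X_l)=\sum_{b}\one\{q_l=b\}\score_j(X_l^b)$. This gives polynomially many terms, each on at most four variables and with values bounded by $m+1$. Each exponent is at least the level of every variable in its term. In particular, $\theta_i$ has level at most $iK$ and enters only the scores of registers $l>iK$. So $E$ is the energy of a graded system.

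\smallskip
\emph{Stable assignments.} Fix a $2$-stable assignment. It has three properties.

First, every gate is consistent with its inputs. Indeed, all other terms involving a gate $g$ have exponent larger than $\lambda(g)$, so flipping an inconsistent gate would give a positive visible gain.

Second, $Y_l=X_{l+1}$ for every $l\in[L]$. Flipping a bit of $Y_l$ changes no score, and it does not change $d_{\mathrm H}(Y_{l-1},X_l)$. The gate terms involving that bit have exponent at least $l+3$. Its visible gain is therefore the change in $-\omega^{l+2}d_{\mathrm H}(Y_l,X_{l+1})$.

Third,
\begin{equation}\label{eq:monotone}
\score_{j(l)}(X_l)\ge\score_{j(l)}(X_{l+1}),\qquad l\in[L].
\end{equation}
Indeed, the coefficient of $\omega^l$ in the visible gain of $q_l$ is $\score_{j(l)}(Y_l)-\score_{j(l)}(X_l)$, and there is no term of lower order.

Write $\tau_i=\tau_i(\theta)$ and $j(L+1)=m+1$. We claim that, for each $l\in[L+1]$, the record $X_l$ is $j(l)$-valid and
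\begin{equation}\label{eq:invariant}
V(S(\xi^\star))\ge\tau_i\ \Longrightarrow\ V(\xi(X_l))\ge\tau_i\qquad\text{for all }i\le\min\{j(l),m\}.
\end{equation}
For $l=L+1$ this holds because the gates are consistent. Suppose that it holds for $l+1$. Then $X_{l+1}$ is $j(l)$-valid, and so is $X_l$ by \eqref{eq:monotone}. Both scores in \eqref{eq:monotone} therefore count the thresholds reached in the same list. The sets of thresholds reached by two numbers are nested, so $X_l$ reaches every threshold in that list that $X_{l+1}$ reaches. This proves the claim by downward induction.

Taking $l=l_j$ and $i=j$ in \eqref{eq:invariant} gives
\begin{equation}\label{eq:answers}
V(S(\xi^\star))\ge\tau_j\ \Longrightarrow\ \theta_j=1,\qquad j\in[m].
\end{equation}
Let $\bar\theta$ be the integer with binary digits $\theta$. If $\bar\theta>0$, then $\bar\theta=\tau_j$ for the last $j$ with $\theta_j=1$, and $V(\xi_j)\ge\tau_j$. Hence $V(\xi^\star)\ge\bar\theta$ in every case. If $\bar\theta<2^m-1$, then $\bar\theta+1=\tau_j$ for the last $j$ with $\theta_j=0$. Hence $V(S(\xi^\star))\le\bar\theta$ in every case, by \eqref{eq:answers}. Thus $\xi^\star$ is a solution. \qed

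\subsubsection{Proof of Proposition \ref{prop:bip}}

Subtract from each function its minimum, and expand it over the rows of its truth table, with repetitions. This preserves all visible gains. We may thus assume that the energy is $\sum_C\omega^{e_C}\one\{C\}$, where each $C$ is a conjunction of at most four literals on distinct variables. Let $\nu(C)$ be the number of false literals in $C$, which is an affine function of the variables. Fix an order on the variables.

For a literal $\ell$ on the variable $v$, put $\lambda(\ell)=\lambda(v)$, and let $\cC(\ell)$ be the list of conjunctions visible to $v$ at horizon $2$. For $C\in\cC(\ell)$, define
\begin{itemize}
\item $\sigma(C,\ell)=1$ if $C$ contains $\ell$, and $\sigma(C,\ell)=-1$ if it contains $\neg\ell$;
\item $r(C,\ell)\in\{0,1,2,3\}$, the number of variables of $C$ that precede $v$;
\item $C^\ell$, the conjunction of $\neg\ell$ with the literals of $C$ on variables other than $v$.
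\end{itemize}
Then
\[
\Delta_\ell\coloneqq\sum_{C\in\cC(\ell)}\sigma(C,\ell)\,\omega^{e_C}\one\{C^\ell\}
\]
is the visible gain of $v$ when $\ell$ is false, and it is zero when $\ell$ is true.

Introduce variables $t_C$ and $p_{C,\ell}$ of level $e_C$, and $y_\ell$ of level $\lambda(\ell)$. The new energy is
\begin{align*}
E'={}&\sum_C\omega^{e_C}t_C\big(1-\nu(C)\big)-\sum_\ell\omega^{\lambda(\ell)+7}y_\ell\\
&+\sum_\ell\sum_{C\in\cC(\ell)}\omega^{e_C}\Big[\omega^3p_{C,\ell}\big(1-2\nu(C^\ell)\big)+\sigma(C,\ell)\,y_\ell\big(\omega^4p_{C,\ell}+\omega^{8+r(C,\ell)}t_C\big)\Big].
\end{align*}
After expansion this is a bipartite graded system. The original variables and the $y_\ell$ are on the left, and the $t_C$ and $p_{C,\ell}$ are on the right.

Fix an $11$-stable assignment. The coefficient of $p_{C,\ell}$ in $E'$ has leading term $\omega^{e_C+3}(1-2\nu(C^\ell))$, so $p_{C,\ell}=\one\{C^\ell\}$. The coefficient of $y_\ell$ is then
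\[
\omega^4\Delta_\ell-\omega^{\lambda(\ell)+7}+(\text{terms of order at least }\lambda(\ell)+8).
\]
Since $\omega^4\Delta_\ell$ has degree at most $\lambda(\ell)+6$, we have $y_\ell=1$ exactly when $\Delta_\ell$ is positive.

Suppose that the restriction to the original variables is not $2$-stable. Let $v$ be the first variable with a positive visible gain, and let $\ell$ be its false literal. Then $y_\ell=1$, $y_{\neg\ell}=0$, and $y_{\ell'}=0$ for all literals $\ell'$ on earlier variables. For $C\in\cC(\ell)$, the coefficient of $t_C$ is therefore
\[
\omega^{e_C}\big(1-\nu(C)\big)+\sigma(C,\ell)\,\omega^{e_C+8+r(C,\ell)}+(\text{terms of higher order}),
\]
and both displayed terms are visible to $t_C$. If $\sigma(C,\ell)=1$, then $\nu(C)\ge1$, and $t_C=1$ exactly when $\nu(C)=1$. If $\sigma(C,\ell)=-1$, then $t_C=1$ exactly when $\nu(C)=0$. In both cases $t_C=\one\{C^\ell\}$.

Consequently, up to terms of order at least $\lambda(v)+3$, flipping $v$ changes $E'$ by
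\[
\sum_{C\in\cC(\ell)}\sigma(C,\ell)\,\omega^{e_C}t_C=\Delta_\ell.
\]
This polynomial is positive and has degree at most $\lambda(v)+2$, which contradicts $11$-stability. \qed

\subsubsection{Proof of Proposition \ref{prop:convex}}

Apply Propositions \ref{prop:chain} and \ref{prop:bip}, and let $Z$ be the number of terms of the resulting bipartite energy $E'(x,t)$. Set
\[
\omega=\frac1{8Z},\qquad \delta_v=\omega^{\lambda(v)+11},\qquad \Psi(x,t)=E'(x,t)+\frac12\sum_v\delta_v\,v,
\]
where the sum is over all variables.

The derivative $\partial_v\Psi$ depends only on the variables on the side opposite to $v$. Suppose that these are Boolean. Then $\partial_v\Psi=P_v+\delta_v/2+Q_v$, where $P_v$ collects the visible terms and $Q_v$ the others. Here $P_v\in\delta_v\mathbb Z$ and $|Q_v|\le Z\omega\delta_v=\delta_v/8$, so
\begin{equation}\label{eq:gap}
|\partial_v\Psi|\ge3\delta_v/8.
\end{equation}
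Moreover, $\partial_v\Psi>0$ exactly when $P_v\ge0$. As $Z\omega<1$, the number $P_v$ has the same sign as the formal polynomial it comes from, and the visible gain of $v$ is $(1-2v)P_v$. A Boolean assignment is therefore $11$-stable if
\begin{equation}\label{eq:best}
v=\one\{\partial_v\Psi>0\}\qquad\text{for all }v.
\end{equation}

Let $k=8Z^2\omega^{-22}$, an integer that is polynomial in $Z$. Replace each left variable by an average $x_i=\frac1k\sum_{r=1}^kz_{ir}$ of new coordinates, and define
\[
\Phi(z,t)=\Psi(x,t)+\sum_i\delta_i\Big[\frac k4x_i^2-\sum_{r=1}^k\frac{2r-1}{4k}z_{ir}+\sum_{r=1}^k\frac{z_{ir}^2-z_{ir}}{16k}\Big]+\sum_j\frac{\delta_j}4(t_j^2-t_j).
\]

We first check strict convexity. For a term $\pm\omega^ex_it_j$, the exponent is at least both levels, so $\omega^e\le\omega^{-11}\sqrt{\delta_i\delta_j}$. Put $U=(\sum_i\delta_ix_i^2)^{1/2}$ and $W=(\sum_j\delta_jt_j^2)^{1/2}$. The bilinear part of $\Psi$ has absolute value at most
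\[
Z\omega^{-11}UW\le\frac k4U^2+\frac18W^2.
\]
The quadratic part of $\Phi$ is thus at least $W^2/8+\sum_{i,r}\delta_iz_{ir}^2/(16k)$, which is positive definite.

Now let $(z,t)$ be a stationary vertex of $-\Phi$. This means that the partial derivatives of $\Phi$ are nonpositive at coordinates equal to $0$, and nonnegative at coordinates equal to $1$. With $\rho=kx_i\in\{0,\dots,k\}$, we have
\begin{equation}\label{eq:derivative}
k\,\frac{\partial\Phi}{\partial z_{ir}}=\partial_{x_i}\Psi+\delta_i\Big[\frac{2\rho-2r+1}4+\frac{2z_{ir}-1}{16}\Big].
\end{equation}
Since $t$ is Boolean, \eqref{eq:gap} applies to $x_i$. If $\partial_{x_i}\Psi>0$ and $\rho<k$, some $r\le\rho+1$ has $z_{ir}=0$. For this $r$, \eqref{eq:derivative} is at least $\delta_i/16$, a contradiction. If $\partial_{x_i}\Psi<0$ and $\rho>0$, some $r\ge\rho$ has $z_{ir}=1$. For this $r$, \eqref{eq:derivative} is at most $-\delta_i/16$, again a contradiction. So $x$ is Boolean and \eqref{eq:best} holds on the left.

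It follows that \eqref{eq:gap} applies to each $t_j$. Then $\partial_{t_j}\Phi=\partial_{t_j}\Psi\pm\delta_j/4$ has the sign of $\partial_{t_j}\Psi$, and \eqref{eq:best} holds on the right. Thus $(x,t)$ is $11$-stable, and the output variables spell $\Enc(\xi^\star)$ for a solution $\xi^\star$.

The output variables are left variables. Let $J$ list their first coordinates $z_{i1}$, which equal $x_i$. For $r=1$ and $\rho\in\{0,k\}$, the two summands in \eqref{eq:derivative} have the same sign, so the derivative is nonzero. \qed

\subsubsection{Proof of Proposition \ref{prop:vectors}}

Take $\Phi$ and $J$ from Proposition \ref{prop:convex}, and map the cube affinely onto $[-1,1]^n$. Factor the Hessian rationally, complete the square, and clear denominators. Up to a positive factor and an additive constant, $\Phi$ becomes
\[
s\mapsto\Big\|b_0+\sum_{i=1}^ns_ib_i\Big\|^2
\]
with integer vectors $b_i$. Strict convexity gives $b_i\ne0$ for $i\ge1$. We ensure $b_0\ne0$ by appending a coordinate that is $1$ in $b_0$ and $0$ in the other vectors.

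The list $a_1,\dots,a_N$ consists of
\begin{itemize}
\item the vectors $\Lambda b_0,\dots,\Lambda b_n$;
\item $n+3$ zero vectors;
\item for each $j\in J$, $r$ copies of $b_j$ and $r$ copies of $-b_j$, called the \emph{reporters} of $j$.
\end{itemize}
Thus $N=2n+4+2r|J|$. Choose $r$ so that $2n+4\le\gamma N/2$, and then an integer $\Lambda>N\max_i\|b_i\|^2$.

For (1), let $\alpha$ be separated and put $u=u(\alpha)$. At most $n+1+r|J|=N/2-1$ indices have $\ip{a_p}u>0$. Hence some $p$ with $\alpha_p=1$ has $\ip{a_p}u\le0$. Separation then gives $\ip{a_q}u\le0$ for every $q$ with $\alpha_q=-1$. The symmetric argument gives $\ip{a_p}u\ge0$ for every $p$ with $\alpha_p=1$.

For (2), let $\alpha$ be aligned, and let $\beta_i\in\{\pm1\}$ be its entry at $\Lambda b_i$. Write $u(\alpha)=\Lambda u_0+u_1$ with $u_0=\sum_{i=0}^n\beta_ib_i$. Then $|\ip{b_i}{u_1}|<\Lambda$. So whenever the integer $\ip{b_i}{u_0}$ is nonzero, $\ip{b_i}{u(\alpha)}$ is nonzero and has the same sign. Alignment therefore gives $\beta_i\ip{b_i}{u_0}\ge0$ for all $i$. This says that the vertex with coordinates $s_i=\beta_0\beta_i$ is stationary for $-\Phi$.

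By Proposition \ref{prop:convex}, $(s_j)_{j\in J}$ is the codeword $\Enc(\xi^\star)$ of a solution, written with signs, and $\ip{b_j}{u_0}\neq0$ for $j\in J$. Hence $\ip{b_j}{u(\alpha)}$ has sign $\beta_j=\beta_0s_j$. The entry of $\alpha$ at a reporter $\pm b_j$ is thus $\pm\beta_0s_j$.

Let $w_j\in[-1,1]$ be the average of $\pm\hat\alpha_p$ over the reporters $a_p=\pm b_j$ of $j$. At each reporter, $\hat\alpha_p\alpha_p=1-|\hat\alpha_p-\alpha_p|$. Therefore
\[
2r\sum_{j\in J}w_j\beta_0s_j\ge2r|J|-(1-\gamma)N\ge\frac{\gamma N}2,
\qquad\text{so}\qquad
\frac1{|J|}\sum_{j\in J}w_j\beta_0s_j\ge\frac\gamma2.
\]
Now $w_j$ is the mean of $\operatorname{sign}(w_j-\vartheta)$ over uniform $\vartheta\in[-1,1]$. Hence one of the at most $|J|+1$ sign vectors obtained by thresholding $w$ agrees with $(\beta_0s_j)_{j\in J}$ in at least a $1/2+\gamma/4$ fraction of the positions. List-decode all these vectors and their negatives, and test the condition $V(S(\xi))\le V(\xi)$ on each decoded $\xi$. The solution $\xi^\star$ is among the candidates. \qed

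\subsubsection{Proof of Theorem \ref{thm:QP}}

The vertices of $\cK$ and their objective values have polynomial bit length. Encode vertices by bit strings, and let $V(v)=\lfloor2^p(C-f(v))\rfloor$. For a polynomial $p$ and a suitable $C$, these integers are positive and distinguish vertices with different values of $f$. Let $S(v)$ be the better vertex from Lemma \ref{lem:local}(2), or $v$ itself if it is a local minimizer. Strings that encode no vertex receive value $0$ and are sent to a fixed vertex. The solutions of this instance of \textsc{LocalOpt} are locally minimal vertices, which proves membership in $\PLS$.

Part (1) follows from Proposition \ref{prop:convex} with $f=-\Phi$. Indeed, by Lemma \ref{lem:local}(1), every local minimizer of a strictly concave QP is a stationary vertex.

For (2), take $f(x)=-\|u(2x-1)\|^2$ on $[0,1]^N$, with the vectors of Proposition \ref{prop:vectors}. If $x$ is a local minimizer, then $\alpha=2x-1$ is aligned by Lemma \ref{lem:local}(1). Also, $\hat\alpha=2\hat x-1$ satisfies $\|\hat\alpha-\alpha\|_1\le(1-2\gamma)N$. Now apply Proposition \ref{prop:vectors}(2). \qed

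\subsection{Proof of Theorem \ref{thm:alg}}

The cube reduces to the second polytope by adding $n$ coordinates that do not enter $f$ and taking $\kappa=n$. Any small feasible change of the original coordinates can be offset by a small change of the new ones, so local minimizers project to local minimizers. It remains to analyze Algorithm \ref{alg:main}.

\smallskip
\emph{A comparison inequality.} Two vertices $y,y'$ with the same $t$-profile differ by at most $n$ exchanges within clusters of $\cP_t$. Within such a cluster $d_{ij}\le nR_t$. Hence
\begin{equation}\label{eq:profile}
\|\rB(y-y')\|\le n^2R_t.
\end{equation}
Let $\hat y$ be the greedy vertex, at $x$, of the $t$-profile of $y$. The expansion
\begin{equation}\label{eq:taylor}
f(y)=f(x)+\ip{\nabla f(x)}{y-x}-\tfrac12\|\rB(y-x)\|^2
\end{equation}
and the inequality $\frac12\|a\|^2-\frac12\|a'\|^2\le\|a\|\,\|a-a'\|$ give
\begin{equation}\label{eq:greedy}
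f(y)\ge f(\hat y)-n^2R_t\|\rB(y-x)\|.
\end{equation}
By \eqref{eq:taylor}, replacing $x$ by the greedy vertex of its own profile does not increase $f$. So $f$ never increases during the algorithm.

\smallskip
\emph{Running time.} Consider the phase with indices $s<t$. All its moves preserve the $s$-profile. By \eqref{eq:profile} and \eqref{eq:greedy}, after line 3 the objective can fall by at most $n^4R_s^2$ during the phase. Since $t-s\le\sqrt n+1$, the loop makes at most
\[
4n^4(R_s/R_t)^2\le4n^4(8n^4)^{2\sqrt n+2}
\]
moves. A $(t+1)$-profile is determined by the $t$-profile it induces and by $|\cP_{t+1}|-|\cP_t|\le\sqrt n$ further counts. Each test in line 4 therefore examines at most $n^2(n+1)^{\sqrt n}$ profiles. There are at most $T$ phases, which gives the stated running time.

\smallskip
\emph{Correctness.} Let $\bar x$ be the output. Consider an exchange $y=\bar x-e_i+e_j$ with $\bar x_i=1$ and $\bar x_j=0$.

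Suppose first that $d_{ij}>0$. Then $i$ and $j$ share a cluster of $\cP_0$ but not of $\cP_T$. So there is a phase $(s,t)$ such that they share a cluster of $\cP_s$ but not of $\cP_t$. In particular $d_{ij}>R_t$. Let $x$ be the vertex at the end of this phase. Later steps preserve the $t$-profile, so the $(t+1)$-profile of $y$ is $(s,t)$-adjacent to $x$. Moreover,
\[
\|\rB(y-x)\|\le n^2R_t+d_{ij}\le2n^2d_{ij}.
\]
The stopping rule, and \eqref{eq:greedy} at index $t+1$, yield
\[
f(y)>f(x)-\frac{R_t^2}4-2n^4R_{t+1}d_{ij}\ge f(\bar x)-\frac{d_{ij}^2}2.
\]
By \eqref{eq:taylor}, this means that $\ip{\nabla f(\bar x)}{e_j-e_i}>0$.

Suppose next that $d_{ij}=0$. The columns of $\rB$ are constant on each cluster of $\cP_T$, so the final greedy step leaves the gradient unchanged. Hence $\ip{\nabla f(\bar x)}{e_j-e_i}\ge0$.

Finally, for any $x\in\cK$, the difference $x-\bar x$ is a nonnegative combination of these directions $e_j-e_i$, with total weight $\frac12\|x-\bar x\|_1$. Let $\mu$ be the total weight of those with $d_{ij}>0$. For some $\eta>0$ independent of $x$, \eqref{eq:taylor} gives
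\[
f(x)-f(\bar x)\ge\eta\mu-\tfrac12R_0^2\mu^2.
\]
The right side is nonnegative when $x$ is close to $\bar x$. \qed

\subsection{Proof of Theorem \ref{thm:GW}}

Membership in $\PLS$ follows from \eqref{eq:GWconcave} and Theorem \ref{thm:QP}. For hardness, take the vectors of Proposition \ref{prop:vectors} and a rational $\zeta\in(0,1/N)$, and set
\[
x_p=(a_p,\zeta e_p),\qquad p\in[N],
\]
with $e_p\in\mathbb R^N$. In the two-point setting, let $y_j=(-1)^j$ for $j\in[2]$. In the $N$-point setting, let $y_j=(-1)^j+\zeta j$ for $j\in[N]$. The points of each cloud are distinct.

For a coupling $\pi$, put $\alpha_p(\pi)=N\sum_j(-1)^j\pi_{pj}\in[-1,1]$. Then $\sum_p\alpha_p(\pi)=0$ and
\begin{equation}\label{eq:TV}
\|\alpha(\hat\pi)-\alpha(\pi)\|_1\le2N\,\mathrm{TV}(\hat\pi,\pi).
\end{equation}
Both marginals have masses in $N^{-1}\mathbb Z$. By integrality of transportation polytopes, each vertex sends each $x_p$ to a single target $y_{\sigma(p)}$. So $\alpha(\pi)$ is a sign vector at every vertex.

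\smallskip
\emph{The unregularized problem.} At a vertex, the last $N$ coordinates of $\sum_{p,j}\pi_{pj}x_py_j$ are $\zeta y_{\sigma(p)}/N$, and these determine the vertex. Centering shifts this sum by a constant. By \eqref{eq:GWconcave} and Lemma \ref{lem:local}(1), the smallest face containing a local minimizer thus has only one vertex. Every local minimizer is therefore a stationary vertex.

Let $\pi$ be a stationary vertex and $\alpha=\alpha(\pi)$. Suppose that $\alpha_p=1$ and $\alpha_q=-1$, and let $\pi'$ exchange the targets of $p$ and $q$. If $\zeta$ is set to $0$ in the coefficients of $G$, then in both settings $G=\mathrm{const}-8N^{-2}\|u(\alpha(\cdot))\|^2$ on the polytope. The coefficients are polynomials in $\zeta$ of degree at most four, so
\[
0\le\ip{\nabla G(\pi)}{\pi'-\pi}\le\frac{32}{N^2}\big(\ip{a_p-a_q}{u(\alpha)}+C\zeta\big).
\]
Here and below, $C$ is an efficiently computable bound of polynomial bit length that depends only on the vectors $a_p$. Choose $\zeta$ with $C\zeta<1/2$. Then the integer $\ip{a_p-a_q}{u(\alpha)}$ is nonnegative. Thus $\alpha$ is separated, and hence aligned. Parts (1) and (2) follow from \eqref{eq:TV} and Proposition \ref{prop:vectors}(2).

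\smallskip
\emph{The entropic problem.} In the two-point setting, \eqref{eq:twopoint} shows that $G-\varepsilon\sH$ equals, up to a constant,
\[
-\frac8{N^2}\Big\|\sum_p\alpha_px_p\Big\|^2+\frac\varepsilon N\sum_p\varphi(\alpha_p),\qquad
\varphi(a)=\frac{1+a}2\log(1+a)+\frac{1-a}2\log(1-a).
\]
Let $\alpha$ be a local minimizer. Then $|\alpha_p|<1$ for all $p$, since otherwise the directional derivative toward $0$ is $-\infty$. For $p\ne q$, the first- and second-order conditions in the direction $e_p-e_q$ read
\begin{align}
\frac{16}{N}\Big\langle x_p-x_q,\sum_r\alpha_rx_r\Big\rangle&=\varepsilon\big(\operatorname{artanh}\alpha_p-\operatorname{artanh}\alpha_q\big),\label{eq:first}\\
\varepsilon\Big(\frac1{1-\alpha_p^2}+\frac1{1-\alpha_q^2}\Big)&\ge\frac{16}N\|x_p-x_q\|^2\ge\frac{32\zeta^2}N.\label{eq:second}
\end{align}

Put $\eta=N\varepsilon/(16\zeta^2)$, and assume that $2N\eta<1$. By \eqref{eq:second}, all but at most one index satisfy $1-|\alpha_p|\le\eta$. Since $N$ is even and $\sum_p\alpha_p=0$, the remaining entry is within $N\eta$ of an odd integer, and hence of $\pm1$. So $\bar\alpha=\operatorname{sign}(\alpha)$ satisfies $\|\alpha-\bar\alpha\|_1\le2N\eta$ and $\sum_p\bar\alpha_p=0$.

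If $\bar\alpha_p=1$ and $\bar\alpha_q=-1$, the inner product in \eqref{eq:first} is positive. It differs from the integer $\ip{a_p-a_q}{u(\bar\alpha)}$ by at most $C(\zeta+\eta)$, provided $C$ was taken large enough at the outset. Choose $\varepsilon_0$ so that $\varepsilon\le\varepsilon_0$ implies
\[
\eta<\min\Big\{\frac1{2N},\frac1{2C},\frac\gamma2\Big\}.
\]
Then $\bar\alpha$ is separated, and hence aligned. If $\hat\pi$ is within total variation distance $1/2-\gamma$ of the local minimizer, \eqref{eq:TV} gives
\[
\|\alpha(\hat\pi)-\bar\alpha\|_1\le(1-2\gamma)N+2N\eta\le(1-\gamma)N.
\]
Proposition \ref{prop:vectors}(2) completes the proof. \qed

\section{Concluding Remarks}

Local minimality in a concave QP can be verified in polynomial time. We have shown that finding a local minimizer is nevertheless $\PLS$-complete, already on the cube and for GW alignment of a high-dimensional point cloud with two points. In these two settings, no polynomial-time method can guarantee a fixed improvement over the trivial distance to a local minimizer, unless all of $\PLS$ is solvable in polynomial time. Both settings admit subexponential algorithms. Three questions are not settled here.

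\medskip
\noindent\textbf{Stationary points that are not vertices.} Our reduction uses integrality of the stationary point. It gives no lower bound for arbitrary stationary points, and in the two-point GW problem the independent coupling is always stationary. It would be interesting to know whether the $\mathsf{CLS}$-completeness theorem of \cite{FGHS24} holds for concave objectives on the cube.

\medskip
\noindent\textbf{Fixed dimension.} In Theorem \ref{thm:GW}, one cloud lies on the line while the dimension of the other grows with the instance. The proof does not apply when both dimensions are fixed.

\medskip
\noindent\textbf{The optimal exponent.} Our reduction has a large polynomial overhead, so it does not show that the exponent $\sqrt n$ in Theorem \ref{thm:alg} is optimal. We also do not know whether a local minimizer of the GW problem between two general $N$-point clouds can be found in time $2^{o(N)}$.

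\appendix

\section{Proof of Lemma \ref{lem:local}}\label{app:local}

For (1), stationarity is the first-order optimality condition. If $y$ lies in the smallest face containing $x$, then $x+t(y-x)\in\cK$ for all small $|t|$. The second-order condition along this line gives $-\|\rB(y-x)\|^2\ge0$.

For (2), let $v$ be the given vertex, and let $F$ be the face of $\cK$ on which $\ip{\nabla f(v)}{\cdot}$ is minimal. If $v\notin F$, every vertex $w$ of $F$ has $f(w)<f(v)$ by \eqref{eq:taylor}. If $v\in F$, minimize and maximize each coordinate of $\rB x$ over $F$. If one of these LPs returns a vertex $w$ with $\rB w\ne\rB v$, then \eqref{eq:taylor} again gives $f(w)<f(v)$.

In the remaining case, $\rB x$ is constant on $F$. Write $x\in\cK$ as a convex combination of vertices, and let $\mu$ be the weight placed on those outside $F$. There are constants $\eta,C>0$, independent of $x$, such that
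\[
\ip{\nabla f(v)}{x-v}\ge\eta\mu\qquad\text{and}\qquad\|\rB(x-v)\|\le C\mu.
\]
The first inequality shows that $\mu\to0$ as $x\to v$. Hence $f(x)-f(v)\ge\eta\mu-C^2\mu^2/2\ge0$ for all $x\in\cK$ near $v$. \qed

\end{document}
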